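\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mb}{M_{\mathrm{bl}}}
\newcommand{\Mi}{M_{\mathrm{inf}}}
\newcommand{\Mu}{M_{\mathrm{uni}}}

\title[Agenda Control Against an Opposition]{Agenda Control Against an Opposition in Two-Round Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a two-round election, $n$ candidates are divided into two equal groups, whose plurality winners meet in a final. De Santis, Di Crescenzo and Mustaro showed that, with a bounded number of voters drawn from a suitable urn of preference lists, an agenda setter can elect any target with high probability by choosing the groups. We ask how many voters the setter needs, with the best urn, to succeed with probability $9/10$ if an opposition may then transfer up to $t$ candidates between the groups. For $t\ge n/4$ no electorate suffices. Let $\eps>0$ be fixed, $n$ large and $1\le t\le(1/4-\eps)n$. If the opposition does not see the ballots, the answer has order $t\log n/\log(n/t)$. If it sees them, the answer has order $\log n$ for fixed $t$, and order $t^2$ when $t$ is at least a fixed power of $n$. Between these two regimes we determine it within a factor $O(\sqrt{\log n})$.
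\end{abstract}

\maketitle

\section{Introduction}

Whoever arranges the stages of an election can often choose its outcome. De Santis, Di Crescenzo and Mustaro \cite{DDM} recently gave a strong instance of this phenomenon. In their model, an even number $n$ of candidates is split into two groups of equal size. Each of $m$ voters supports a favorite in each group, and the two plurality winners face a majority vote. A tie for first place at any stage leaves the election without a winner.

The agenda setter first prepares an urn of preference lists, from which the voters are drawn independently. A target is then announced, and the setter must choose the groups without seeing the ballots. It is shown in \cite{DDM} that the urn of the $n$ cyclic lists lets the setter succeed with high probability with a number of voters that does not grow with $n$. For large $n$, the failure probability decays roughly as $(4/5)^m$. The same electorate even serves for all the targets at once, which is called the \emph{universal victory event}.

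This control depends on the setter having the last word on every candidate. Under the cyclic urn, suppose that the predecessor $i-1$ of the target $i$ is moved into the group of $i$. Then $i$ keeps only the voters who rank it first. By symmetry its probability of beating $i-1$ is at most $1/2$, whatever the partition and the size of the electorate. This suggests a safeguard: once the groups are published, an opposition may transfer up to $t$ candidates, the target included, to the other group. Can a setter who anticipates this rule still elect every target, and how many voters does it take?

The answer depends on what the opposition knows. A \emph{blind} opposition knows the urn, the target and the partition, while an \emph{informed} one also sees the ballots. If $t\ge n/4$, even a blind opposition defeats the setter. Now fix $\eps>0$, let $n$ be large, let $1\le t\le(1/4-\eps)n$, and require success probability $9/10$. Against a blind opposition, we prove that the least number of voters has order
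\[
 \frac{t\log n}{\log(n/t)} .
\]
Against an informed opposition it lies, up to constant factors, between
\[
 t^2L\quad\text{and}\quad t^2\min\{\log n,L^2\},
 \qquad\text{where } L:=\frac{\log n}{\log(t+1)} ,
\]
and the same bounds hold for the universal victory event. Thus a single informed transfer raises the necessary electorate from a constant to order $\log n$, whereas any fixed number of blind transfers leaves it bounded. When $t$ is at least a fixed power of $n$, the order in the informed case is $t^2$. For intermediate $t$ the two bounds do not match, and their ratio is at most $\sqrt{\log n}$. We show that attaining the lower bound there would produce cover-free families of optimal order.

Control by run-off partition of candidates goes back to \cite{BTT}. Destructive control is studied in \cite{HHR}, partitions into equal parts in \cite{EHH}, and a chair opposed by strategic voters in \cite{FHH}. These works concern the computational complexity of control for a given profile. Small electorates under which every candidate can win are constructed in \cite{DD} for knockout tournaments and in \cite{DDM} for the present model, in both cases without an opposition. It is also known that the plurality rankings of all subsets of candidates can be prescribed arbitrarily \cite{Saari,DS}. Together with a family of well separated partitions, this gives the mere existence of a resistant electorate. Our subject is its size.

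The closest combinatorial notion is that of a suitable family of permutations \cite{Dus,Spe,Kie}, in which each element precedes any $t$ others in some permutation. A profile that resists $t$ transfers for every target has this property. In part of the range $t\le\sqrt n$, lower bounds of the same order as ours are known for suitable families \cite{Dus,Kie}. However, such families need only $O(\log\log n)$ permutations for fixed $t$ \cite{Spe}, and never more than $n$, so they explain neither the order $\log n$ nor the order $t^2$ beyond $\sqrt n$. Our lower bound adapts the method of own subsets from the theory of cover-free families \cite{EFF,Rus,Fur}, with Condorcet winners as the owners. Our first urn uses codes as in group testing \cite{KS}, and the second uses a cancellation in the spirit of McGarvey \cite{McG}.

The paper is organized as follows. Section \ref{sec:prelim} contains the definitions and three elementary lemmas. Section \ref{sec:lower} gives lower bounds valid for all urns, and Section \ref{sec:urns} constructs the two urns. In Section \ref{sec:main} these are combined into the main results, Theorems \ref{thm:blind} and \ref{thm:informed}. Section \ref{sec:concl} concludes.

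\section{Preliminary results}\label{sec:prelim}

The set of candidates is $[n]=\{1,\dots,n\}$, with $n$ even. A preference list is a linear order on $[n]$, and an \emph{urn} is a probability distribution on preference lists. The \emph{clockwise list with seed $k$} is $(k,k+1,\dots,n,1,\dots,k-1)$. Whenever we describe a list as a concatenation of segments, only the first occurrence of each candidate is kept. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\eps,C_\eps$ may also depend on $\eps$. No constant has been optimized.

\begin{assumption}
The lists of the $m\ge1$ voters are drawn independently from one urn.
\end{assumption}

For $h\in G\subseteq[n]$, let $\Xi_G(h)$ be the number of voters whose favorite member of $G$ is $h$. The \emph{share} $p_G(h)$ is the probability that a given voter has this property. Let $F_{i,G}$ be the event that $i$ wins the election with groups $G$ and $G^c$. This means that both groups have a unique plurality winner, that $i$ is one of the two, and that a strict majority prefers $i$ to the other. Note that $F_{i,G}=F_{i,G^c}$. If a group is empty, nobody wins.

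\begin{definition}
A \emph{strategy} consists of an urn and of sets $A_1,\dots,A_n$ with $i\in A_i$ and $|A_i|=n/2$. We write $B_i=A_i^c$ and, for an integer $t\ge0$,
\[
 F_i^t:=\bigcap_{G:\,|G\triangle A_i|\le t}F_{i,G},
 \qquad F^t:=\bigcap_{i=1}^nF_i^t .
\]
We denote by $\Mb(n,t)$, $\Mi(n,t)$ and $\Mu(n,t)$ the least $m$ for which some strategy satisfies, respectively,
\begin{itemize}
\item $\PP(F_{i,G})\ge9/10$ for all $i$ and all $G$ with $|G\triangle A_i|\le t$ (blind opposition);
\item $\PP(F_i^t)\ge9/10$ for all $i$ (informed opposition);
\item $\PP(F^t)\ge9/10$ (universal victory against an informed opposition).
\end{itemize}
If there is no such $m$, the value is $\infty$.
\end{definition}

Clearly $\Mb\le\Mi\le\Mu$, and the three quantities are nondecreasing in $t$. For $t=0$, the events $F_i^t$ and $F^t$ are the individual and universal victory events of \cite{DDM}.

\begin{lemma}\label{lem:quarter}
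If $t\ge n/4$, then $\Mb(n,t)=\infty$.
\end{lemma}

\begin{proof}
Since $|A_1\triangle A_2|+|A_1\triangle B_2|=n$, one of the two terms is at most $2t$. Hence some $G$ differs from $A_1$ in at most $t$ candidates, and from $A_2$ or $B_2$ in at most $t$ candidates. The events $F_{1,G}$ and $F_{2,G}$ are disjoint, so they cannot both have probability at least $9/10$.
\end{proof}

\begin{lemma}\label{lem:average}
Let $0\le s<n$. For any urn, at least $n/2$ candidates $i$ admit a set $T_i\subseteq[n]\setminus\{i\}$ of size $s$ with $p_{T_i\cup\{i\}}(i)\le2/(s+1)$. At least one candidate admits such a set with $p_{T_i\cup\{i\}}(i)\le1/(s+1)$.
\end{lemma}

\begin{proof}
Choose $i$ uniformly, and then an $s$-set $T\subseteq[n]\setminus\{i\}$ uniformly. Given $T\cup\{i\}$, the candidate $i$ is a uniform member of this set. Thus $p_{T\cup\{i\}}(i)$ has mean $1/(s+1)$, which proves the second claim. The first follows from Markov's inequality, applied to the conditional mean given $i$.
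\end{proof}

The next lemma is Bernstein's inequality combined with the union bound. Its events may depend on any auxiliary randomness used to generate a list.

\begin{lemma}\label{lem:sample}
Let $\mathcal E$ be a finite family of events concerning one voter, each of probability at most $\sigma$, and let $0<\delta\le1$. Except with probability $2|\mathcal E|e^{-\delta^2\sigma m/3}$, the frequency of every event of $\mathcal E$ among the $m$ voters is within $\delta\sigma$ of its probability.
\end{lemma}

\section{Lower Bounds for Arbitrary Urns}\label{sec:lower}

In this section the opposition only moves rivals into the group of the target, and only tries to stop the target in the first round. The sizes of the groups play no role.

\subsection{The Blind Opposition}

We use the inequality of Mallows \cite{Mal}: a multinomial vector $(N_h)$ satisfies $\PP(N_h\le k_h\text{ for all }h)\le\prod_h\PP(N_h\le k_h)$ for all thresholds $k_h$.

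\begin{proposition}\label{prop:lowblind}
For $n$ large and $1\le t<n/4$, one has $\Mb(n,t)\ge c\,t\log n/\log(n/t)$.
\end{proposition}

\begin{proof}
Consider a strategy that succeeds against a blind opposition with $m$ voters. Lemma \ref{lem:average} with $s=t$ gives a candidate $i$ and a set $G=A_i\cup T_i$ with $p_G(i)\le2/t$ and $\PP(F_{i,G})\ge9/10$. A winner needs at least one vote, so $2m/t\ge9/10$. This proves the claim for $t\le\sqrt n$.

Let now $t>\sqrt n$ and $k:=\lceil10m/t\rceil$, so that $t/13\le m/k\le t/10$. By Markov's inequality, $\PP(\Xi_G(i)\ge k)\le1/5$. If $i$ wins with fewer than $k$ votes, then all its rivals in $G$ have fewer than $k$ votes. Therefore
\begin{equation}\label{eq:allsmall}
 \PP\big(\Xi_G(h)<k\text{ for all }h\in G\setminus\{i\}\big)\ge\frac9{10}-\frac15>\frac12 .
\end{equation}
A binomial variable with integer mean $k$ has median $k$, so \eqref{eq:allsmall} forces $p_G(h)<k/m$ for all $h\in G\setminus\{i\}$. The set $H:=\{h\in G\setminus\{i\}:p_G(h)\ge1/(4n)\}$ has total share at least $1-2/t-1/4\ge1/2$. Hence $|H|\ge m/(2k)\ge t/26$.

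Take $k$ disjoint sets of $\lfloor m/k\rfloor$ voters, and note that $t/14\le\lfloor m/k\rfloor\le n$. For $h\in H$, each of these sets contains a supporter of $h$ with probability at least $\lfloor m/k\rfloor/(8n)\ge t/(112n)$. Thus $\PP(\Xi_G(h)\ge k)\ge(t/(112n))^k$. By \eqref{eq:allsmall} and the inequality of Mallows,
\[
 \frac12<\exp\Big\{-\frac t{26}\Big(\frac t{112n}\Big)^k\Big\}.
\]
It follows that $k\ge\log(t/26)/\log(112n/t)\ge c\log n/\log(n/t)$. Since $m\ge tk/13$, the proof is complete.
\end{proof}

\subsection{The Informed Opposition}

Here we fix an arbitrary profile of $m$ lists and an integer $t\ge1$.

\begin{definition}
A candidate $i$ is \emph{secure} if there is a set $A_i\ni i$ such that $i$ is the unique plurality winner of $A_i\cup T$ whenever $|T|\le t$. We fix such a set, and let $X_i(T)$ be the set of voters who support $i$ in $A_i\cup T$. A candidate $i$ \emph{owns} a set $S$ of voters if, for every $h\ne i$, more than half of the members of $S$ prefer $i$ to $h$.
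\end{definition}

Thus the owner of $S$ is the Condorcet winner of the electorate $S$. In particular, no set has two owners.

\begin{lemma}\label{lem:own}
Every secure candidate $i$ owns a set of voters. If $\lambda_i$ is the least size of such a set, then
\begin{equation}\label{eq:peel}
 |X_i(T)|\ge\tfrac12\,(t-|T|)(\lambda_i-1)\qquad\text{whenever }|T|\le t .
\end{equation}
Moreover, for $\lambda\ge0$ and $0<x\le1$, at most $x^{-\lambda}e^{xm}$ secure candidates have $\lambda_i\le\lambda$.
\end{lemma}

\begin{proof}
Let $|T|\le t-1$ and $h\neq i$. In the group $A_i\cup T\cup\{h\}$, the supporters of $i$ are the members of $X_i(T)$ who prefer $i$ to $h$. All the other members of $X_i(T)$ support $h$. Since $i$ wins this group for every $h$, it owns $X_i(T)$. In particular $|X_i(T)|\ge\lambda_i$.

Inequality \eqref{eq:peel} is trivial if $\lambda_i=1$ or $|T|=t$. Otherwise, choose $\lambda_i-1$ members of $X_i(T)$. They form a set that $i$ does not own, so at least half of them prefer one same candidate $h$ to $i$. Then $h\notin T$ and
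\[
 |X_i(T)|\ge|X_i(T\cup\{h\})|+\tfrac12(\lambda_i-1).
\]
Downward induction on $|T|$ gives \eqref{eq:peel}. Finally, distinct candidates own distinct sets, and
$\sum_{j\le\lambda}\binom mj\le x^{-\lambda}(1+x)^m\le x^{-\lambda}e^{xm}$.
\end{proof}

Recall that $L=\log n/\log(t+1)$.

\begin{proposition}\label{prop:lowinf}
Let $n$ be large and $1\le t<n/4$. Any profile with at least $9n/10$ secure candidates has $m\ge c\,t^2L$ voters. Consequently, $\Mi(n,t)\ge c\,t^2L$.
\end{proposition}

\begin{proof}
Put $s=\lfloor t/2\rfloor$, so that $(t-s)(s+1)\ge t^2/4$. Apply Lemma \ref{lem:average} to the empirical distribution of the profile. We obtain a set $W$ of at least $2n/5$ secure candidates $i$, each with a set $T_i$ such that
\begin{equation}\label{eq:small}
 |T_i|=s,\qquad |X_i(T_i)|\le\frac{2m}{s+1}.
\end{equation}

\emph{Case $t\le n^{1/3}$.} By \eqref{eq:peel} and \eqref{eq:small}, every $i\in W$ has $\lambda_i\le1+16m/t^2$. The last part of Lemma \ref{lem:own}, with $x=t^{-2}$, yields
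\[
 \log\frac{2n}5\le2\log t+\frac m{t^2}\,(1+32\log t).
\]
Hence $m\ge c\,t^2L$.

\emph{Case $t>n^{1/3}$.} Let $h$ be a candidate with the largest number of first places, and take $i\in W\setminus\{h\}$. Suppose that $|X_i(T_i)|<t-s$. Add to $T_i$ the candidate $h$ and the first choices of all the members of $X_i(T_i)$. The resulting set $T$ has at most $t$ elements. In $A_i\cup T$, only the voters who rank $i$ first support $i$, so $i$ does not beat $h$. This contradicts the security of $i$. Thus $|X_i(T_i)|\ge t-s$, and \eqref{eq:small} gives $m\ge t^2/8\ge t^2L/24$.

For the last statement, note that $i$ is secure on the event $F_i^t$. If all these events have probability at least $9/10$, then some realized profile has at least $9n/10$ secure candidates.
\end{proof}

\section{Urns That Resist Transfers}\label{sec:urns}

A resistant urn has three tasks. The target must win whichever group it ends up in. The other group must have a unique winner, although the opposition can remove its $t$ strongest members. Finally, that winner must lose to the target. In both constructions, each group $G$ will contain a \emph{challenger} $j_G$, who depends on the transfers. The challenger leads all the members of $G$ other than the target, trails the target if both are in $G$, and loses to the target in a majority vote.

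\subsection{An Urn Built from a Code}

In the first urn each list begins with four candidates, called guards. If one of them is in a group, the vote in that group is spent on a candidate with a negligible share. By placing the guards, the setter therefore selects the voters who matter.

\begin{proposition}\label{prop:code}
Let $K,t,q,\ell_0$ be integers with
\[
 10^5\le K\le t\le q\le\ell_0,\qquad \log n\le\ell_0\le\frac n{700K^2}.
\]
Suppose that there are $n$ words in $[q]^{\ell_0}$, any two of which agree in at most $\ell_0/(10t)$ positions. Then:
\begin{itemize}
\item[(i)] some strategy satisfies $1-\PP(F^t)\le\exp\{CK\ell_0-cm/q\}$ for all $m$, and hence $\Mu(n,t)\le CKq\ell_0$;
\item[(ii)] $\Mb(n,t)\le Cq\log q/\log K$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the words.} Repeat each word $7K$ times. This gives words $u_h\in[q]^\ell$, $h\in[n]$, of length $\ell:=7K\ell_0$, any two of which agree in at most $\ell/(10t)$ positions. Note that $t\le q\le\ell/(7K)$.

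Choose independent uniformly random maps $\psi_a:[q]\to[K]$ for $a\in[\ell]$, and set $y_h(a):=\psi_a(u_h(a))$. Fix $h\ne h'$. By the Chernoff bound, the number of positions where $y_h,y_{h'}$ agree but $u_h,u_{h'}$ do not exceeds $2\ell/K$ with probability at most $e^{-\ell/(3K)}\le n^{-2}$. Since $K\le t$, we can fix the maps so that
\begin{equation}\label{eq:hash}
 |\{a:y_h(a)=y_{h'}(a)\}|\le3\ell/K\qquad\text{for all }h\ne h'.
\end{equation}

\emph{Step 2: the roles.} Split $[n]$ into three consecutive intervals $I_0,I_1,I_2$, as equal as possible, with indices taken modulo $3$. We select pairwise disjoint sets of candidates of three kinds.
\begin{itemize}
\item The \emph{reserve} $D_\alpha$ consists of the first $2t+2$ members of $I_\alpha$.
\item The \emph{pool} $Z$ contains $2\ell$ members of each interval.
\item For each $(\alpha,d,a,b)\in\mathbb Z_3\times\{+,-\}\times[\ell]\times\{0,\dots,K\}$ there is a \emph{lock}, which consists of four \emph{guards}: a pair in $I_{\alpha+1}$ and a pair in $I_{\alpha+2}$. We call $a$ its position.
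\end{itemize}
Each interval has to supply $(2t+2)+2\ell+8\ell(K+1)\le9K\ell\le0.09n$ candidates, so the selection is possible.

\emph{Step 3: the urn.} Put $\sigma:=1/(6q+3)$. A voter draws a \emph{type}
\[
 (\alpha,d,a,s)\in\mathbb Z_3\times\{+,-\}\times[\ell]\times\{0,\dots,q\},
\]
which has probability $\sigma/\ell$ if $s\ne0$ and $\sigma/(2\ell)$ if $s=0$. If $s\ne0$, the list has four segments:
\begin{enumerate}
\item the guards of the lock $(\alpha,d,a,\psi_a(s))$, in any fixed order;
\item the candidates $h\in I_\alpha$ with $u_h(a)=s$, in increasing order if $d=+$ and in decreasing order if $d=-$;
\item the pool, in an independent uniformly random order;
\item the clockwise list whose seed is the first member of an independently and uniformly chosen interval.
\end{enumerate}
If $s=0$, the list consists of the guards of the lock $(\alpha,d,a,0)$, followed by the clockwise list whose seed is the first member of $I_{\alpha+1}$.

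\emph{Step 4: the partitions.} For a target $i\in I_\alpha$, apply the following rules.
\begin{itemize}
\item A candidate $h\in I_\alpha$ goes to $A_i$ if $h\ge i$, and to $B_i$ otherwise.
\item For $a\in[\ell]$ and $b\in\{0,y_i(a)\}$, the four guards of $(\alpha,+,a,b)$ go to $B_i$, and those of $(\alpha,-,a,b)$ go to $A_i$.
\item In every other lock, each pair of guards outside $I_\alpha$ is split between the groups. Every lock has at least one such pair.
\item Each of the sets $Z\setminus I_\alpha$ and $D_{\alpha+1}$ is split evenly between the groups.
\end{itemize}
The last three rules involve at most $0.18n$ candidates, all outside $I_\alpha$, and send half of them to each group. So far each group has at most $\lceil n/3\rceil+0.09n\le n/2$ members. We distribute the remaining candidates so that $|A_i|=n/2$.

\emph{Step 5: a small family of events.} Let $\mathcal E$ consist of the following events concerning one voter, for all values of the parameters, where $P\subseteq[\ell]$.
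\begin{itemize}
\item $E(h,d,P)$, for $h\in I_\alpha$: the type is $(\alpha,d,a,u_h(a))$ with $a\in P$. Its probability is $\sigma|P|/\ell$.
\item $E_0(\alpha,d,P)$: the type is $(\alpha,d,a,0)$ with $a\in P$. Its probability is $\sigma|P|/(2\ell)$.
\item $\Gamma(h)$: the lock at the head of the list contains $h$. Its probability is at most $q\sigma/\ell\le\sigma/K$.
\item $\Pi(h,Y)$, for $Y\subseteq Z$ with $|Y|\ge\ell$: one has $s\neq0$, and $h$ is the first member of $Y$ in the random order of the pool. Its probability is at most $1/\ell\le\sigma/K$.
\end{itemize}
All these events have probability at most $\sigma$. Since $|Z|=6\ell$ and $\log n\le\ell$, we have $\log|\mathcal E|\le C\ell$.

\emph{Step 6: the shares.} Fix $i\in I_\alpha$ and a set $T$ of at most $t$ transferred candidates. Let $G$ be either of the resulting groups. Put $d=+$ if $G=A_i\triangle T$, and $d=-$ if $G=B_i\triangle T$. Call a lock \emph{open} if none of its guards is in $G$. Let $P_0$ be the set of positions of the locks that meet $T$, so that $|P_0|\le t\le\ell/K$. By Step 4, at a position $a\notin P_0$ the open locks are exactly
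\begin{equation}\label{eq:open}
 (\alpha,d,a,0)\quad\text{and}\quad(\alpha,d,a,y_i(a)).
\end{equation}
Define the challenger by $j_G:=\min(G\cap I_{\alpha+1})$. It exists and lies in $D_{\alpha+1}$, because each group started with $t+1$ members of this reserve. Also $|G\cap Z|\ge2\ell-t\ge\ell$, so no vote in $G$ is decided in segment (4). A vote for a candidate $h\in G\setminus\{i\}$ thus arises in one of the following ways.
\begin{itemize}
\item It is decided among the guards or in segment (3). Then $\Gamma(h)$ or $\Pi(h,G\cap Z)$ occurs. This has probability at most $2\sigma/K$.
\item It is decided in segment (2). Then the lock of the voter is open and $s=u_h(a)$. By \eqref{eq:open}, the position lies in $P_h:=P_0\cup\{a:y_h(a)=y_i(a)\}$. So $E(h,+,P_h)$ or $E(h,-,P_h)$ occurs. By \eqref{eq:hash}, this has probability at most $8\sigma/K$.
\item One has $s=0$, the lock is open and $a\in P_0$. Then one of the six events $E_0(\alpha',d',P_0)$ occurs. This has probability at most $3\sigma/K$.
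\item One has $s=0$, the lock is open and $a\notin P_0$. By \eqref{eq:open}, this is the event $E_0(\alpha,d,[\ell]\setminus P_0)$, on which the vote always goes to $j_G$.
\end{itemize}

Suppose now that $i\in G$. Let $P_*$ be the set of positions $a\notin P_0$ such that $u_h(a)\ne u_i(a)$ for all $h\in T\setminus\{i\}$. Then $|P_*|\ge\ell-\ell/K-\ell/10$. On the event $E(i,d,P_*)$ the lock is open. The candidates preceding $i$ in segment (2) were placed in the other group by the first rule of Step 4, and none of them was transferred. So the vote goes to $i$. Altogether,
\begin{equation}\label{eq:shares}
\begin{gathered}
 p_G(i)\ge0.89\,\sigma\ \text{ if }i\in G,\qquad
 0.49\,\sigma\le p_G(j_G)\le0.51\,\sigma,\\
 p_G(h)\le13\sigma/K\ \text{ for }h\in G\setminus\{i,j_G\}.
\end{gathered}
\end{equation}

For the final, let $j\in D_{\alpha+1}$. This candidate is neither a guard nor a member of the pool. With probability $1-5\sigma$, one has $s\ne0$ and $j$ is absent from segment (2). In that case, two of the three seeds of segment (4) ensure that $i$ precedes $j$. Hence
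\begin{equation}\label{eq:final}
 p_{\{i,j\}}(i)\ge\tfrac23(1-5\sigma)\ge0.6 .
\end{equation}

\emph{Proof of (i).} Apply Lemma \ref{lem:sample} to $\mathcal E$, and separately to the pairwise comparisons. Except with probability $\exp\{C\ell-cm/q\}$, every event of $\mathcal E$ has frequency within $\sigma/100$ of its probability, and every pairwise comparison has frequency within $1/20$ of its probability. Each lower bound in \eqref{eq:shares} comes from one event of $\mathcal E$, and each upper bound from a union of at most $11$. So, simultaneously for all $i$, $T$ and $G$, the target has at least $0.88\sigma m$ votes if it is in $G$, the challenger has between $0.48\sigma m$ and $0.62\sigma m$, and everybody else has at most $0.12\sigma m$. Thus $i$ wins its group, the other group is won by its challenger, and $i$ wins the final by \eqref{eq:final}.

\emph{Proof of (ii).} Fix $i$ and $T$, and let $m=4k/\sigma$ with $k\in\mathbb N$. By \eqref{eq:shares}, \eqref{eq:final} and the Chernoff bound, the following hold except with probability $Ce^{-ck}$: the target has more than $3k$ votes, both challengers have between $k$ and $3k$ votes, and the target beats each of them in a majority vote. The other candidates have shares $p_h\le13\sigma/K$ in their groups, with sum at most $2$. The probability that one of them has at least $k$ votes is at most
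\[
 \sum_h\frac{(mp_h)^k}{k!}\le2m\Big(\frac{52k}K\Big)^{k-1}\Big(\frac ek\Big)^k
 \le Cq\Big(\frac{52e}K\Big)^{k-1}\le Cq\,K^{-(k-1)/2}.
\]
Since $q\ge K$, both error terms are below $1/20$ for $k=\lceil C'\log q/\log K\rceil$, where $C'$ is a large absolute constant.
\end{proof}

\subsection{An Urn for Nearly $n/4$ Transfers}

The locks of the first urn require $t$ to be a small fraction of $n$. To approach the limit of Lemma \ref{lem:quarter}, we perturb the uniform distribution so that the share of each candidate $h$ measures how close the actual partition is to $\{A_h,B_h\}$. A rare second kind of list provides the challengers.

\begin{proposition}\label{prop:dense}
Let $0<\eps<1/4$. For all sufficiently large even $n$ there is a strategy such that
\[
 1-\PP(F_{i,G})\le4n\,e^{-c_\eps m/n}
\]
for all $m$, all $i$ and all $G$ with $|G\triangle A_i|\le(1/4-\eps)n$.
\end{proposition}

\begin{proof}
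Put $t=\lfloor(1/4-\eps)n\rfloor$ and $J=\lceil1/\eps\rceil$. All the asymptotic estimates below are for fixed $\eps$, and are uniform over candidates and transfers.

\emph{Step 1: the partitions.} Split $[n]$ into consecutive blocks of length $2^J$ and a remainder of even size less than $2^J$. Let $N=n-O(1)$ be the number of candidates in the blocks, and identify each block with $\{0,1\}^J$. For $\alpha\in[J]$, let $\mathcal M_\alpha$ be the matching formed by the $N/2$ pairs that lie in one block and differ only in coordinate $\alpha$. Separately, split $[n]$ into intervals $I_1,\dots,I_J$ of length at most $\eps n+1$.

For $i\in I_\alpha$, define $z_i:[n]\to\{\pm1\}$ as follows. At the point $\omega\in\{0,1\}^J$ of the block $b$, its value is
\[
 \eta_{i,b}\prod_{\alpha'\ne\alpha}(-1)^{\omega_{\alpha'}},\qquad \eta_{i,b}\in\{\pm1\}.
\]
On the remainder it takes each value equally often. Thus $z_i$ sums to zero on each block and on $[n]$. By Hoeffding's inequality for independent uniform signs $\eta_{i,b}$, for large $n$ we can fix these signs so that
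\begin{equation}\label{eq:orth}
 |\langle z_i,z_h\rangle|\le\eps n\qquad\text{for all }i\ne h.
\end{equation}
Replacing $z_i$ by $-z_i$ if necessary, assume that $z_i(i)=1$. Set $A_i:=\{a:z_i(a)=1\}$. This partition splits no pair of $\mathcal M_\alpha$, and it splits every pair of the other matchings.

Fix $i\in I_\alpha$, and let $G$ be either group after at most $t$ transfers. Then $n/4\le|G|\le3n/4$. Put
\[
 x_h:=\frac1n\sum_{a\notin G}z_h(a).
\]
Before the transfers $x_h=\pm\langle z_i,z_h\rangle/(2n)$, and each transfer changes it by $1/n$. By \eqref{eq:orth},
\begin{equation}\label{eq:x}
 |x_i|\ge\tfrac14+\eps,\qquad |x_h|\le\tfrac14\quad\text{for }h\ne i.
\end{equation}
Let $\beta_{\alpha'}$ be the fraction of the pairs of $\mathcal M_{\alpha'}$ that are disjoint from $G$. Then $N\beta_{\alpha'}$ equals the number of block members outside $G$, minus the number of pairs of $\mathcal M_{\alpha'}$ split by $G$. The latter number is at most $t$ for $\alpha'=\alpha$, and at least $N/2-t$ otherwise. Hence, for large $n$,
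\begin{equation}\label{eq:beta}
 \beta_\alpha-\beta_{\alpha'}\ge\frac12-\frac{2t}N\ge\eps\qquad\text{for }\alpha'\ne\alpha .
\end{equation}

Let the challenger $j_G$ be the first member of $G$ met clockwise after the end of $I_\alpha$. Every arc is split evenly by $A_i$, up to an error $O(1)$, so $j_G$ is met within $2t+O(1)$ steps. Thus $j_G\ne i$, and the clockwise distance from $i$ to $j_G$ is at most
\begin{equation}\label{eq:dist}
 \eps n+2t+O(1)\le(\tfrac12-\eps)n+O(1).
\end{equation}

\emph{Step 2: lists that favor the challenger.} Fix $r\in\mathbb N$ with $(1-\eps)^r\le1/(2J)$, and put $\gamma:=\eps^r/(2J)$. A list from the urn $\mu''$ is generated as follows. Choose $\alpha'\in[J]$ uniformly, list $r$ independent uniform pairs of $\mathcal M_{\alpha'}$, and append the clockwise list starting just after $I_{\alpha'}$. Write $p''_G$ for the shares under this urn.

We have $p_G''(j_G)\ge\beta_\alpha^r/J$. A given candidate lies in one of the $r$ pairs with probability $o(1)$. Moreover, \eqref{eq:beta} gives $\beta_\alpha\ge\eps$ and $\beta_{\alpha'}\le(1-\eps)\beta_\alpha$ for $\alpha'\neq\alpha$. So every $h\in G\setminus\{j_G\}$ satisfies
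\[
 p_G''(h)\le\frac1J\sum_{\alpha'\ne\alpha}\beta_{\alpha'}^r+o(1)\le\frac{\beta_\alpha^r}{2J}+o(1),
\]
and therefore
\begin{equation}\label{eq:second}
 p_G''(j_G)-p_G''(h)\ge\gamma-o(1).
\end{equation}

\emph{Step 3: lists that favor the target.} Fix an even $R$ with $(1+4\eps)^R\ge48/\gamma$. For a permutation $\pi=(\pi_1,\dots,\pi_n)$, put $f_h(\pi):=z_h(\pi_1)\cdots z_h(\pi_R)$, and give $\pi$ the probability
\begin{equation}\label{eq:density}
 \frac1{n!}\Big(1+\frac{f_{\pi_{R+1}}(\pi)-f_{\pi_{R+2}}(\pi)}2\Big).
\end{equation}
The second term in parentheses lies in $[-1,1]$ and changes sign when the entries in places $R+1$ and $R+2$ are exchanged. So \eqref{eq:density} is a probability distribution, bounded by twice the uniform one.

This exchange alters the favorite in $G$ only if $\pi_1,\dots,\pi_R\notin G$ and $\pi_{R+1},\pi_{R+2}\in G$. All the other contributions of the second term cancel in pairs. Hence, under \eqref{eq:density}, a candidate $h\in G$ is the favorite in $G$ with probability
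\[
 \frac1{|G|}+\frac{\sum_{g\in G}(S_h-S_g)}{2n(n-1)\cdots(n-R-1)},
\]
where
\[
 S_h:=\sum_{\substack{a_1,\dots,a_R\notin G\\ \text{distinct}}}z_h(a_1)\cdots z_h(a_R)=n^R\big(x_h^R+O(1/n)\big).
\]

A list from the urn $\mu'$ consists of the first $\lceil\sqrt n\rceil$ entries of such a $\pi$, followed by a clockwise list with an independent uniform seed. These entries all miss $G$ with probability at most $2(3/4)^{\sqrt n}=o(1/n)$. So the shares under $\mu'$ are $O(1/n)$ and satisfy
\begin{equation}\label{eq:first}
 n\,p'_G(h)=b_G+\frac{|G|}{2n}\,x_h^R+o(1),
\end{equation}
where $b_G$ does not depend on $h$.

\emph{Step 4: the mixture.} Put $\theta:=4^{-R}$ and $w:=3\theta/\gamma$. The urn of the strategy is $(1-w/n)\mu'+(w/n)\mu''$. Its shares in $G$ are $O(1/n)$ and, by \eqref{eq:first},
\[
 n\,p_G(h)=b_G+\frac{|G|}{2n}\,x_h^R+w\,p''_G(h)+o(1).
\]
By \eqref{eq:x}, the second term lies in $[0,\theta]$ for $h\ne i$. For $h=i$ it is at least $(1+4\eps)^R\theta/8\ge2w$. Using \eqref{eq:second} and $w\ge3\theta$, we obtain for large $n$
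\begin{align*}
 n\big(p_G(j_G)-p_G(h)\big)&\ge w\gamma-\theta-o(1)\ge\theta &&\text{for }h\in G\setminus\{i,j_G\},\\
 n\big(p_G(i)-p_G(h)\big)&\ge2w-\theta-w-o(1)\ge\theta &&\text{if }i\in G\text{ and }h\in G\setminus\{i\}.
\end{align*}
Under \eqref{eq:density}, the candidate $j_G$ is among the first $\lceil\sqrt n\rceil$ entries with probability $o(1)$. So \eqref{eq:dist} gives $p_{\{i,j_G\}}(i)\ge1/2+\eps-o(1)\ge1/2+\eps/2$.

Consequently, $i$ wins if the $n$ vote frequencies of the first round are within $\theta/(3n)$ of the shares, and the frequency of its comparison with the challenger of the other group is within $\eps/4$ of its probability. Two applications of Lemma \ref{lem:sample}, with $\sigma=C_\eps/n$ and with $\sigma=1$, complete the proof.
\end{proof}

\section{The Size of a Resistant Electorate}\label{sec:main}

It remains to supply the words required by Proposition \ref{prop:code}. We use two standard constructions, a random code and a Reed--Solomon code.

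\begin{lemma}\label{lem:codes}
Let $1\le t<n$. There are $n$ words in $[q]^{\ell_0}$, any two of which agree in at most $\ell_0/(10t)$ positions, in each of the following cases:
\begin{itemize}
\item[(a)] $q=20t$ and $\ell_0=\lceil120\,t\log n\rceil$;
\item[(b)] $q=\ell_0$ is a prime between $10t\lceil L\rceil$ and $20t\lceil L\rceil$.
\end{itemize}
In both cases $t\le q\le\ell_0$ and $\ell_0\ge\log n$.
\end{lemma}

\begin{proof}
In case (a), two independent uniform words agree in more than $2\ell_0/q$ positions with probability at most $e^{-\ell_0/(3q)}\le n^{-2}$, and the union bound applies. In case (b), such a prime exists by Bertrand's postulate. Evaluate the polynomials of degree less than $\lceil L\rceil$ at all the points of $\mathbb F_q$. There are at least $(t+1)^L=n$ of them, and two of them agree in fewer than $\lceil L\rceil\le q/(10t)$ points. The last claim is immediate, using $tL\ge\log n$ in case (b).
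\end{proof}

We can now prove the main results. By Lemma \ref{lem:quarter}, the constant $1/4$ in their hypotheses is optimal.

\begin{theorem}[Blind Opposition]\label{thm:blind}
Let $0<\eps<1/4$. For all sufficiently large even $n$ and all integers $1\le t\le(1/4-\eps)n$,
\[
 c\,\frac{t\log n}{\log(n/t)}\le\Mb(n,t)\le C_\eps\,\frac{t\log n}{\log(n/t)} .
\]
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:lowblind}. For the upper bound, put $t_0=10^{20}$. By monotonicity in $t$, we may assume that $t\ge t_0$, at the cost of a constant factor.

If $t\le\sqrt n$, use the words of Lemma \ref{lem:codes}(a) and $K=\lfloor t^{1/4}\rfloor$. Then $10^5\le K\le t$ and $K^2\ell_0=O(n^{3/4}\log n)$. Proposition \ref{prop:code}(ii) gives $\Mb\le Ct$.

If $\sqrt n<t\le n/t_0$, use the words of Lemma \ref{lem:codes}(b) and $K=\lfloor(n/t)^{1/4}\rfloor$. Again $10^5\le K\le t$. Since $L<2$, we have $q=\ell_0\le40t$, so $700K^2\ell_0\le28000\sqrt{nt}\le n$. Proposition \ref{prop:code}(ii) gives $\Mb\le Ct\log n/\log(n/t)$.

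If $t>n/t_0$, Proposition \ref{prop:dense} gives $\Mb\le C_\eps n\log n$, which is of the required order.
\end{proof}

\begin{theorem}[Informed Opposition and Universal Victory]\label{thm:informed}
Let $0<\eps<1/4$. For all sufficiently large even $n$ and all integers $1\le t\le(1/4-\eps)n$,
\[
 c\,t^2L\le\Mi(n,t)\le\Mu(n,t)\le C_\eps\,t^2\min\{\log n,L^2\},
 \qquad L=\frac{\log n}{\log(t+1)} .
\]
In particular, $\Mi$ and $\Mu$ are $\Theta(\log n)$ for each fixed $t\ge1$. For each fixed $\delta>0$, they are $\Theta(t^2)$ uniformly over $n^\delta\le t\le(1/4-\eps)n$.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:lowinf}. For the upper bound we may again assume that $t\ge t_0=10^{20}$.

If $t\le n/t_0$, apply Proposition \ref{prop:code}(i) with $K=10^5$. For $t\le\sqrt n$, both families of words in Lemma \ref{lem:codes} have length $O(\sqrt n\log n)$, so both are admissible. They give $\Mu\le Ct^2\log n$ and $\Mu\le Ct^2L^2$, respectively. For $\sqrt n<t\le n/t_0$, the words in case (b) have $q=\ell_0\le40t\le n/(700K^2)$, and they give $\Mu\le Ct^2$.

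If $t>n/t_0$, Proposition \ref{prop:dense} and the union bound over $i$ and $G$ yield
\begin{equation}\label{eq:denseuni}
 1-\PP(F^t)\le4n^22^n\,e^{-c_\eps m/n}.
\end{equation}
Hence $\Mu\le C_\eps n^2\le C_\eps t_0^2\,t^2$. Since $L\ge1$, the upper bound holds in all cases.
\end{proof}

The same bounds hold for the smallest deterministic profile on which $F^t$ holds for some choice of the partitions, because Proposition \ref{prop:lowinf} applies to every profile. So, in the two regimes where the bounds match, a setter who may write every ballot saves only a constant factor.

We also obtain the analogue of the rate $(4/5)^m$ of \cite{DDM}.

\begin{corollary}[Optimal Order of the Exponential Decay]
Under the hypotheses of Theorem \ref{thm:informed},
\[
 \frac{c_\eps}t\le\ \sup_{\text{strategies}}\ \liminf_{m\to\infty}\ -\frac1m\log\big(1-\PP(F^t)\big)\le\frac1t .
\]
\end{corollary}

\begin{proof}
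For $t\le n/t_0$, the parameters in the proof of Theorem \ref{thm:blind} satisfy $q\le40\max\{t,t_0\}$. So the first inequality follows from Proposition \ref{prop:code}(i), and from \eqref{eq:denseuni} for larger $t$. Conversely, for any strategy, Lemma \ref{lem:average} gives a target whose share is at most $1/(t+1)$ after at most $t$ transfers. It receives no vote with probability at least $(1+1/t)^{-m}\ge e^{-m/t}$.
\end{proof}

\begin{rem}[The Intermediate Range]\label{rem:gap}
Apart from constants, the ratio of the bounds in Theorem \ref{thm:informed} is $\min\{\log(t+1),L\}\le\sqrt{\log n}$. The same gap separates the classical bounds on the ground set of a family of $n$ sets, none of which is covered by $t$ others \cite{KS,DR,EFF}. We now show that a profile attaining our lower bound would yield such cover-free families of optimal order.

Let $3\le t\le n^{1/4}$ and $1\le D\le t$. Suppose that a profile with $m\le Dt^2L$ voters has at least $9n/10$ secure candidates. Put $s=\lfloor t/3\rfloor$, and take $W$ and $T_i$ as in \eqref{eq:small}. For $i\in W$, start from $T=T_i$. As long as some $h$ is preferred to $i$ by more than $2m/s^2$ members of $X_i(T)$, add $h$ to $T$. This stops within $s$ steps, and we call the resulting set of supporters $Y_i$. Each member of $Y_i\cap Y_h$ prefers one of $i,h$ to the other, so $|Y_i\cap Y_h|\le4m/s^2$ for $i\ne h$.

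By Lemma \ref{lem:own} with $x=1/(Dt^2)$, at most $t^{L/5}e^L=o(n)$ candidates have $\lambda_i\le L/15$. At most $m=o(n)$ have $\lambda_i=1$. For large $n$ this leaves at least $n/3$ members of $W$, and for them \eqref{eq:peel} gives $|Y_i|\ge sL/60$. None of these sets is covered by fewer than $s^3L/(240m)\ge ct/D$ others. For bounded $D$, such a family meets the lower bound of \cite{DR} up to a constant factor. To our knowledge, no such families are known when, for example, $t$ is of order $\log n$.
\end{rem}

\section{Conclusions}\label{sec:concl}

One transfer is enough to break the cyclic urn. Against a setter who designs the urn with the rule in mind, however, about a quarter of the candidates must be movable before control of every target becomes impossible. Below this threshold, the effect of the rule is to increase the electorate that the setter needs, and the increase depends on what the opposition knows. For $t=\lfloor n^\delta\rfloor$ with $0<\delta<1$, the setter needs order $t$ voters against a blind opposition and order $t^2$ against an informed one. For $t=\lfloor\tau n\rfloor$ with $0<\tau<1/4$, the orders are $n\log n$ and $n^2$.

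Like the cyclic urn, our urns are extremal constructions and are not intended to describe real electorates. Two questions remain open: the exact order in the range discussed in Remark \ref{rem:gap}, and the growth of the electorate when $n/4-t=o(n)$.

\end{document}
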